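# Global EDF upon Uniform Multiprocessor Platforms: A Polynomial-Time Test within a Constant Speed Factor of the Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sporadic constrained-deadline tasks scheduled by preemptive global EDF upon a uniform multiprocessor platform, with free migration and with earlier deadlines served by faster processors. We give a deterministic polynomial-time sufficient schedulability test that accepts every task set which EDF itself schedules on a platform $2^{18}$ times slower. This factor has not been optimized, but it depends neither on the number $m$ of processors nor on their speeds. In contrast, any test that reads only the task utilizations loses a factor $\Omega(\sqrt m)$, even for implicit deadlines. Our test rests on a characterization of EDF-schedulability, up to a constant speed factor, by a quantity from mode change analysis: the maximum makespan of a set of jobs whose priorities are unknown.

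## 1 Introduction

A multi-mode real-time system must be verified both within each mode and during the transitions between modes. Meumeu Yomsi, Nelis and Goossens [14] studied the transitions upon uniform platforms, whose processors run at different speeds. They bound the length of a transition by the *maximum makespan* of the remaining jobs over all priority assignments. The verification of each mode is left to an external schedulability test, which their asynchronous protocol also calls through a function $\mathrm{CPU}(\pi,S,\tau)$. They point out that, for schedulers such as EDF, the efficient tests available are only sufficient.

An efficient exact test is unlikely to exist, since the problem is strongly coNP-hard on one processor [8]. The natural goal is therefore a test that wastes a bounded amount of speed. We show that this goal can be reached, and that the maximum makespan is the key to it. When many jobs have almost the same deadline, tiny shifts of their release times produce every priority order. The problem of unknown priorities thus arises inside a single mode.

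**Related work.** Upon identical platforms, EDF with speed $2-1/m$ schedules every feasible set of jobs [17], and a polynomial-time test almost attains this factor [5]. That approach compares EDF with an optimal scheduler. It cannot give a constant factor upon uniform platforms, where EDF may need $\Omega(\sqrt m)$ times the optimal speed (see Section 7).

Sufficient EDF tests for uniform platforms were given in [11, 10, 3] and refined in [2]. For implicit deadlines, the tests of [11, 10, 3] depend on the tasks only through their utilizations. Later work covers bounded tardiness [19] and fixed task priorities [18]. Upper bounds on the maximum makespan appear in [14, 15]. We know of no earlier polynomial-time EDF test that is within a constant speed factor of the exact test upon all uniform platforms.

**This research.** Let $\gamma\pi$ denote the platform $\pi$ with all speeds multiplied by $\gamma$, and put $K=2^{18}$. In the model of Section 2 we prove the following.

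> **Theorem 1.** There is a deterministic polynomial-time test which, for every sporadic constrained-deadline task set $\tau$ and every uniform platform $\pi$,
>
> 1. accepts only if $\tau$ is EDF-schedulable upon $\pi$, and
> 2. accepts whenever $\tau$ is EDF-schedulable upon $K^{-1}\pi$.

It follows that the least speed at which EDF meets all deadlines can be approximated within a constant factor (Corollary 1). For implicit deadlines the test has a closed form (Corollary 2). Most of the work lies in part 2, where each rejection must be turned into a legal arrival sequence on which EDF misses a deadline. The constant $K$ is far too large to be a practical guarantee. The contribution is that an absolute constant exists.

**Paper organization.** Section 2 gives the model, and Section 3 estimates the maximum makespan. Section 4 proves a sufficient schedulability condition. Section 5 proves that this condition is necessary upon a slower platform. Section 6 gives the algorithm, Section 7 treats utilization-based tests, and Section 8 concludes.

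## 2 Model of computation

### 2.1 Task specifications

A task set $\tau$ consists of $n$ independent tasks $(C_i,D_i,T_i)$ with $D_i\le T_i$. Task $i$ may release jobs at arbitrary real instants that are at least $T_i$ apart. A job released at time $a$ requires at most $C_i$ units of work and has deadline $a+D_i$. It is *active* from its release until its completion. Deadlines are *implicit* if $D_i=T_i$ for all $i$. We write $D_{\min}$ and $D_{\max}$ for the extreme relative deadlines.

A first deadline miss involves finitely many jobs. We therefore consider only finite sets of jobs, and we place the origin of time wherever convenient.

### 2.2 Platform specifications

The platform $\pi$ has speeds $s_1\ge\dots\ge s_m>0$; this indexing is the reverse of that in [14]. We put $s_k=0$ for $k>m$, and define
$$S_k=s_1+\dots+s_k,\qquad \varphi(k)=k/S_k,\qquad S_0=\varphi(0)=0 .$$
The function $\varphi$ is nondecreasing and subadditive, and $s_k\le 1/\varphi(k)$ for $k\ge1$. The task parameters and the $m$ speeds are positive rationals written in binary.

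### 2.3 Scheduler specifications

Every job has a fixed priority. At each instant, the active job with the $k$-th highest priority runs at speed $s_k$. Preemptions and migrations are free. EDF gives higher priority to earlier deadlines and breaks ties by task index. A task set is *EDF-schedulable* if no legal set of its jobs leads to a deadline miss.

The next lemma is a form of predictability [6]. It also applies when there are infinitely many processors.

**Lemma 1.** *Fix the release times and priorities of a set of jobs. Delete some jobs, reduce some requirements, and raise some speeds while keeping them sorted. Then no job that is kept has more remaining work at any instant than before.*

*Proof.* Use induction in priority order. At each instant, a job has no more active jobs ahead of it than before. The speed offered to it is therefore at least as large as before. ∎

Consequently, schedulability upon $\gamma\pi$ is monotone in $\gamma$. We denote by $\gamma^*(\tau,\pi)$ the infimum of the factors $\gamma$ for which $\tau$ is EDF-schedulable upon $\gamma\pi$.

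## 3 Definitions and observations

**Definition 1.** Let $J$ be a set of jobs, and let $n_J(y)$ be the number of those whose requirement exceeds $y$. We define
$$M(J)=\int_0^\infty\varphi(n_J(y))\,dy .$$
For a set $A$ of tasks, $M(A)$ refers to one job of requirement $C_i$ for each $i\in A$.

The quantity $M$ is monotone, is subadditive under unions, and scales linearly with the requirements. It determines the maximum makespan within a factor 2. The lemma below is related to Graham's list scheduling bound [12] and to Erickson's two-sided estimate of a renewal function [9].

**Lemma 2.** *Suppose that the jobs of $J$ are released together. Their makespan is at least $M(J)$ when shorter jobs have higher priority. It is at most $2M(J)$ under every priority assignment.*

*Proof.* Let $p_1\ge\dots\ge p_q$ be the requirements. Let $t_j$ be the time during which exactly $j$ jobs are active, and put $c_k=\sum_{j\ge k}t_js_{j-k+1}$. For a function $F$ with $F(0)=0$, write $w_k=F(k)-F(k-1)$ and
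$$\Gamma_F(j)=\sum_{k=1}^jw_ks_{j-k+1}=\sum_{i<j}(s_i-s_{i+1})\bigl(F(j)-F(j-i)\bigr)+s_jF(j).$$
Then
$$\sum_kw_kp_k=\int_0^\infty F(n_J(y))\,dy,\qquad \sum_kw_kc_k=\sum_jt_j\Gamma_F(j).$$

When shorter jobs have higher priority, they complete first, so $p_k=c_k$. Since $\varphi(j)-\varphi(j-i)\le i/S_j$, we have $\Gamma_\varphi(j)\le1$. Hence $M(J)\le\sum_jt_j$.

For the upper bound, take $F(k)=\min_{1\le a\le q}(a+k)/S_a$ for $1\le k\le q$. Then $F\le2\varphi$, and the $w_k$ are nonnegative and nonincreasing. If $a$ attains the minimum at $j$, then $F(j)-F(j-i)\ge i/S_a$, and so
$$\Gamma_F(j)\ge (S_j+as_j)/S_a\ge1 .$$
Under any priorities, the $k$ jobs that complete last receive at least $c_1+\dots+c_k$ units of work. Thus $p_1+\dots+p_k\ge c_1+\dots+c_k$ for all $k$. Summation by parts gives
$$2M(J)\ge\sum_kw_kp_k\ge\sum_kw_kc_k\ge\sum_jt_j .\qquad∎$$

The maximum makespan problem of [14] is a special case of ours.

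**Lemma 3.** *If all relative deadlines equal $D$, then $D\,\gamma^*(\tau,\pi)$ is the maximum makespan upon $\pi$ of jobs with requirements $C_1,\dots,C_n$.*

*Proof.* Let $\mu$ be that maximum makespan. Consider the first job to miss its deadline upon $\gamma\pi$. At its release, each task has at most one active job, and all later jobs have lower priority. By Lemma 1 it completes within time $\mu/\gamma$, so $\mu/\gamma>D$.

Conversely, suppose that $\mu/\gamma>D$. Release one job of each task within an interval of length $\varepsilon$, in an order that attains $\mu$. At the end of this interval, each job retains a fraction $1-O(\varepsilon)$ of its work. By Lemma 1, a deadline is missed when $\varepsilon$ is small. ∎

## 4 A schedulability condition for EDF

As in Baker's analysis [1], we look backward from a missed deadline, placed at time $0$. We ask which jobs can still be active at time $-z$. Such a job must have been kept off the fast processors since its release. A *profile* records how many processors are blocked at each distance $x$ from the deadline.

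A number is *dyadic* if it is an integer power of 2, possibly with a negative exponent. For dyadic $x$, put
$$\tau(x)=\{i: D_i\le2x\},\qquad U_x=\sum_{i\in\tau(x)}\frac{C_i}{T_i},\qquad V_x=\sum_{i\in\tau(x)}C_i .$$
Let $z_0$ be the largest dyadic number smaller than $D_{\min}$. We write $a^+=\max(a,0)$.

**Definition 2 (Profile).** Let $z$ be dyadic. The *scales* are the dyadic numbers $x$ with $z\le x\le D_{\max}/2$; there may be none. A *profile at $z$* assigns an integer $r_x\in\{0,\dots,m\}$ to each scale, in such a way that for every scale $x$,
$$\sum_{z\le x'\le x}x'\left(\frac{S_{r_{x'}}}{8}-U_{x'}\right)^{\!+}\le V_x .\tag{1}$$
For a profile $r$, a task $j$ and a number $\kappa$, we define
$$e_j(r)=\sum_{z\le x\le D_j/2}x\,s_{r_x+1},\qquad A_\kappa(r)=\{j: e_j(r)\le\kappa C_j\}.$$

In (1), the recurring work $U_x$ is available at every scale, whereas the extra work $V_x$ can be spent only once. The quantity $e_j(r)$ estimates the service that a job of task $j$ receives in spite of the blocking.

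**Theorem 2.** *Suppose that $M(A_4(r))\le z/8$ for every dyadic $z\ge z_0$ and every profile $r$ at $z$. Then $\tau$ is EDF-schedulable upon $\pi$.*

*Proof.* Suppose that the first deadline miss occurs at time $0$. Delete the jobs with positive deadlines, which does not affect the others. Before time $0$, each task has at most one active job at a time. We prove the following for all dyadic $z\ge z_0$, by downward induction.

> $(P_z)$ If the jobs released before $-z$ are scheduled on their own, they all complete by $-3z/4$.

This is vacuous for large $z$. All jobs are released before $-z_0$, so $(P_{z_0})$ contradicts the miss. Assume now that $(P_{2x})$ holds for all dyadic $x\ge z$.

For a scale $x$, let $W_x$ be the work released in $[-2x,-x)$. The jobs released before $-2x$, on their own, complete by $-3x/2$. By Lemma 1, adding the other jobs does not decrease the number of active jobs at any instant, so it does not decrease the total processing rate. Hence the work done by $-3x/2$ is at least the work released before $-2x$. It follows that at most $W_x$ units of work are done in $[-3x/2,-x)$.

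Let $r_x$ be the largest $r\le m$ with $xS_r\le4W_x$. If $r_x<m$, then within $[-3x/2,-x)$ more than $r_x$ jobs are active for less than $x/4$ time units. A job that is active throughout this interval thus receives at least $xs_{r_x+1}/4$ units of work. The same is trivially true if $r_x=m$.

We check that $r$ is a profile. Only tasks of $\tau(x)$ contribute to $W_x$. Those with $T_i\le x$ release at most $2x/T_i$ jobs each, and so contribute at most $2xU_x$ together. Over all the scales $x<T_i$, the releases of task $i$ lie in $(-2T_i,0)$, so there are at most two of them. Therefore
$$\sum_{z\le x'\le x}(W_{x'}-2x'U_{x'})^+\le2V_x ,$$
which implies (1).

Finally, consider a job of task $j$ that is released before $-z$ and is unfinished at $-z$. It was released no later than $-D_j$, so it has received at least $e_j(r)/4$ units of work. Hence $j\in A_4(r)$. By Lemma 2, all such jobs on their own complete within a further time $2M(A_4(r))\le z/4$. This proves $(P_z)$. ∎

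## 5 Determination of worst-case scenarios

This section proves the converse of Theorem 2, up to constants.

**Theorem 3.** *If $\tau$ is EDF-schedulable upon $K^{-1}\pi$, then $M(A_{16}(r))<z/64$ for every dyadic $z$ and every profile $r$ at $z$. Here $M$, $A_{16}$ and the profiles refer to $\pi$.*

Our arrival sequences use two kinds of jobs. *Waiters* have deadlines just before time $0$. *Blockers* have earlier deadlines and keep the waiters off the fast processors.

### 5.1 Blocking the fast processors

We first show how tasks with widely different deadlines can block processors together. The *windows* of a half-open interval $B$ are $B$, its four quarters, their quarters, and so on. A *reservation* consists of a task $i$, a window $I$ with $2|I|\le D_i<4|I|$, and a budget $b>0$. Its *density* is $b/|I|$.

**Lemma 4.** *Let $0\le r<m$ and $\sigma=s_{r+1}$. Consider finitely many reservations in $B$, each of density at most $\sigma$. Let $Y(t)$ be the total density of those whose window contains $t$, and let*
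$$E=\{t\in B:Y(t)<20S_r\}.$$
*One can release at most one job per reservation, within its window and its budget, so that the number $N(t)$ of active jobs under EDF satisfies*
$$\int_Bs_{N(t)+1}\,dt\le2\sigma|B|+2^rs_1|E|.\tag{2}$$

*Proof.* Raise $s_k$ to $\sigma$ for all $k>r$, so that there are infinitely many processors. By Lemma 1, it suffices to prove (2) for this platform. In this proof, $s_k$ and $S_k$ refer to it.

We treat the windows from the smallest to the largest, and every job will complete within its window. Let $I$ start at $a$. A job of a proper subwindow of $I$ has a deadline before $a+2|I|$, and so has priority over all jobs of $I$. The jobs of $I$ therefore do not disturb those already placed.

*A potential.* Put
$$\Psi(k)=\sum_{j>k}2^{-j}s_j,\qquad g(k)=\Psi(k)-\Psi(k+1)=2^{-k-1}s_{k+1}.$$
Then $g(k)\le\Psi(k)\le2g(k)$. Let $h$ be the piecewise linear function with $h(S_k)=\Psi(k)$. Its slope on $[S_k,S_{k+1}]$ is $-2^{-k-1}$, so $h$ is convex and decreases strictly to $h(\infty)=0$.

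Write $\langle\cdot\rangle$ for the average over a window $I$, and $N$ for the number of active jobs among those placed so far. The *level* of $I$ is the number $\xi$ with $h(\xi)=\langle\Psi(N)\rangle$.

*Claim 1. If $N$ is raised by one on a subset of $I$ that carries a fraction $\theta$ of $\int_Ig(N)$, then the level rises by at least $\theta\langle s_{N+1}\rangle/5$.*

Let $S_k\le\xi<S_{k+1}$. Treating $N\le k$ and $N>k$ separately gives $s_{N+1}\le2^{k+1}g(N)+s_{k+2}$. Moreover,
$$s_{k+2}\le2^{k+2}\Psi(k+1)\le2^{k+2}\langle\Psi(N)\rangle\le2^{k+3}\langle g(N)\rangle .$$
Hence $\langle s_{N+1}\rangle\le5\cdot2^{k+1}\langle g(N)\rangle$. The average potential drops by $\theta\langle g(N)\rangle$, and the slope of $h$ to the right of $\xi$ has absolute value at most $2^{-k-1}$. The claim follows.

*Claim 2. If the reservations with window $I$ have total budget $\beta>0$, their jobs can raise the level of $I$ by at least $\beta/(20|I|)$.*

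Put $a_j=\int_Is_{N+j}$, so that $a_1\ge a_2\ge\dots\ge\sigma|I|$. We give each job its full budget unless we *cut* it at some instant. Cutting means setting its requirement to the work it has received by then.

Suppose first that $\beta\ge2a_1$. Let $R$ be the largest integer with $2(a_1+\dots+a_R)\le\beta$. Then $a_1+\dots+a_R\ge\beta/4$. Release $R$ jobs at the start of $I$, release another whenever one completes, and cut the active jobs at the end of $I$. The reservations do not run out, since otherwise
$$\beta\le a_1+\dots+a_R+(R-1)\sigma|I|<2(a_1+\dots+a_R).$$
Thus $N$ rises by $R$ throughout $I$. Applying Claim 1 with $\theta=1$, $R$ times in succession, shows that the level rises by at least $(a_1+\dots+a_R)/(5|I|)\ge\beta/(20|I|)$.

Suppose next that $\beta<2a_1$. Put $p=\lceil a_1/\beta\rceil\le3a_1/\beta$. Split $I$ into $p$ intervals on each of which $\int s_{N+1}=a_1/p\le\beta$. One of them carries at least a fraction $1/p$ of $\int_Ig(N)$. Cover it by running jobs one after another, cutting the last one. By Claim 1, the level rises by at least $a_1/(5p|I|)\ge\beta/(15|I|)$. This proves Claim 2.

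*Induction over the windows.* Let $y(I)$ be the minimum, over $t\in I\setminus E$, of the part of $Y(t)$ due to windows contained in $I$. Put $y(I)=\infty$ if $I\subseteq E$. We show that, once $I$ has been treated as in Claim 2,
$$\langle\Psi(N)\rangle\le h\bigl(y(I)/20\bigr)+\Psi(0)\frac{|E\cap I|}{|I|}.\tag{3}$$
This is clear if $I\subseteq E$, or if $I$ is smaller than all reserved windows.

Otherwise, let $y^-$ be the least value of $y$ over the quarters of $I$, and let $\delta$ be the total density of the reservations with window $I$. Then $y(I)=y^-+\delta$. Averaging over the quarters shows that, before $I$ is treated, (3) holds with $y^-$ in place of $y(I)$. Treating $I$ takes the average potential $u$ to at most $h(h^{-1}(u)+\delta/20)$. This function of $u$ is increasing, and it is 1-Lipschitz because $h$ is convex. So (3) follows.

At the root we have $y(B)\ge20S_r$, and hence $\langle\Psi(N)\rangle\le2^{-r}\sigma+s_1|E|/|B|$. Since $s_{N+1}\le\sigma+2^r\Psi(N)$, we obtain (2). ∎

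### 5.2 Tasks with short deadlines

Tasks with different relative deadlines cannot be released together in an arbitrary EDF order. Nevertheless, EDF fails whenever their maximum makespan greatly exceeds all their deadlines.

**Lemma 5.** *If $\tau$ is EDF-schedulable upon $\pi$ and $D_i\le D$ for all $i$, then $M(\tau)\le800D$.*

*Proof.* Number the tasks so that $C_1\ge\dots\ge C_n$.

*Step 1: splitting $M(\tau)$.* We use a discretization in the style of Oskolkov [16]. Put $k_0=1$. Let $k_{i+1}$ be the least $k\le n$ with $S_k\ge4S_{k_i}$ and $\varphi(k)\ge4\varphi(k_i)$, as long as there is one. Then $k_{i+1}\ge16k_i$. Write $c_i=S_{k_i}$ and $y_i=C_{k_i}$. If $k_q$ is the last term, put $k_{q+1}=n+1$ and $y_{q+1}=0$.

For $0\le i\le q$, let $n_i$ be the largest $k<k_{i+1}$ with $S_k<4c_i$. The *$i$-portion* of a task $k\le n_i$ is $\min(C_k,y_i)-y_{i+1}$. It lies between $0$ and $\Delta_i=y_i-y_{i+1}$. Let $v_i$ be the sum of the $i$-portions, and put $\theta_i=v_i/c_i$. Note that $v_i\ge k_i\Delta_i$.

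For $y_{i+1}\le y<y_i$, the number $k=n_\tau(y)$ lies in $[k_i,k_{i+1})$. If $k\le n_i$, then $\varphi(k)\le k/c_i$. Otherwise $S_k\ge4c_i$, so $\varphi(k)<4\varphi(k_i)\le4n_i/c_i$. In both cases $\varphi(k)\le4\min(k,n_i)/c_i$, and integration gives
$$M(\tau)\le4\sum_i\theta_i .$$
Releasing the first $n_0$ tasks together shows that $v_0\le S_{n_0}D$, so $\theta_0\le4D$.

Among the indices $i\ge1$, take the parity class with the larger sum of $\theta_i$. Within it, *keep* $i$ if $\theta_i>0$ and $2^i\theta_i\ge2^j\theta_j$ for all smaller $j$ in the class. A discarded $i$ with $\theta_i>0$ satisfies $\theta_i\le2^{j-i}\theta_j$, where $j$ is the last kept index before it. So the sum $\Theta$ of the kept $\theta_i$ is at least $3/4$ of the sum over the class, and
$$M(\tau)\le16D+\tfrac{32}{3}\Theta .\tag{4}$$
From now on, $i$ and $j$ denote kept indices.

*Step 2: the arrival sequence.* Group $i$ consists of the tasks $k$ with $k_{i-1}\le k\le n_i$. The groups are disjoint. The $i$-portions in group $i$ sum to at least $15v_i/16$, and each is at most $v_i/16$. By sorting on relative deadlines, we can therefore find $d_i\in(0,D]$ and split the group into

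- blocking tasks, with relative deadlines at most $d_i$, and
- waiting tasks, with relative deadlines at least $d_i$,

so that the $i$-portions in each part sum to at least $v_i/3$.

Put $t_i=-\min_{j\ge i}d_j$. Let $i'$ be the next kept index above $i$. For the largest kept $i$, put $t_{i'}=-D$. Fix $\varepsilon=D/(4n)$, and let $G_i=[t_{i'}-\varepsilon,\,t_i-\varepsilon)$. These intervals follow one another from $-D-\varepsilon$ as $i$ decreases, and their total length is at most $D$. If $G_i$ is nonempty, then $t_i=-d_i$.

Each waiting task $k$ of group $i$ releases one waiter of requirement $\min(C_k,y_i)$. The waiters have distinct deadlines in $(-\varepsilon,0)$, with earlier deadlines for larger $i$. Those of group $i$ are thus released between $-D-\varepsilon$ and $t_i$.

Let $l=l(i)$ be the largest integer $l\le i-1$ with $|G_i|\le4^{i-l-1}\theta_i$. If $l\ge0$, keep exactly $k_l$ blockers active throughout $G_i$, and cut them at its end. For this we use each blocking task of group $i$ at most once, with its $i$-portion as requirement. These tasks do not run out, because
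$$c_l|G_i|+k_l\Delta_i\le v_i/4+v_i/16<v_i/3 .$$
All blockers have deadlines before $-\varepsilon$, and hence priority over all waiters.

*Step 3: the waiters lose little work.* Let $\lambda_jc_j$ be the work that the waiters of group $j$ receive before $t_j$. Their total processing rate never exceeds $S_{n_j}<4c_j$. They receive this work in $[t_j-\varepsilon,t_j)$ and in the intervals $G_i$ with $i\ge j$. Fix $i$ and $l=l(i)$, and distinguish three cases for $j\le i$.

- For $j=i$, the interval $G_i$ contributes at most $4|G_i|$ to $\lambda_i$.
- For $j<l$, each waiter runs during $G_i$ at speed at most $s_{k_l}\le1/\varphi(k_l)\le4^{j+1-l}/\varphi(n_j)$. The total rate of group $j$ is then at most $4^{j+2-l}c_j$. So $G_i$ contributes at most $6|G_i|$ to the sum of these $\lambda_j$.
- If some $j$ satisfies $l\le j\le i-2$, then the maximality of $l$ gives $|G_i|>4^{i-l-2}\theta_i$. Since $\theta_j\le2^{i-j}\theta_i$, the sum of all these $\theta_j$ is at most $2^{i-l+1}\theta_i\le8|G_i|$.

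Summing over $i$, we obtain
$$\sum_j\min(\lambda_j,\theta_j)\le18D+4n\varepsilon=19D .\tag{5}$$

*Step 4: the groups run one after another.* Let $f_j$ be the first instant, not before $t_j$, at which all waiters of the groups $i\ge j$ are complete. For the largest kept $j$, put $f_{j'}=-D$.

If $f_{j'}>t_j$, then a single waiter of a higher group is active throughout $[t_j,f_{j'})$. Its requirement is at most $y_{j+1}$, and it has priority over group $j$. So each waiter of group $j$ receives at most $y_{j+1}$ in this interval. In every case, at time $\max(t_j,f_{j'})$ the waiters of group $j$ still need at least $v_j/3-\lambda_jc_j$ units of work in total. Therefore
$$f_j\ge f_{j'}+\tfrac14\bigl(\theta_j/3-\lambda_j\bigr)^+\ge f_{j'}+\tfrac14\bigl(\theta_j/3-\min(\lambda_j,\theta_j)\bigr).$$
No deadline is missed, so every $f_j\le0$. Summing and using (5) gives $\Theta/3-19D\le4D$, that is, $\Theta\le69D$. By (4), $M(\tau)\le752D$. ∎

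### 5.3 Proof of Theorem 3

We use the hypothesis in the following equivalent form: the tasks $(KC_i,D_i,T_i)$ are EDF-schedulable upon $\pi$. Fix $z$ and a profile $r$ at $z$. Let $A$ be the set of tasks in $A_{16}(r)$ with $D_j>4z$. Lemma 5 gives
$$K\,M(A_{16}(r)\setminus A)\le3200z .$$
We will show that $K\,M(A)\le32z$. By subadditivity, this yields $M(A_{16}(r))\le3232z/K<z/64$.

*Step 1: sharing the work among the scales.* The sets $\tau(x)$ grow with $x$. By (1), a greedy pass over the increasing scales finds numbers $\alpha_{i,x}\ge0$, for $i\in\tau(x)$, such that
$$\sum_x\alpha_{i,x}\le1,\qquad\sum_{i\in\tau(x)}\alpha_{i,x}C_i=x\,(S_{r_x}/8-U_x)^+ .$$
Put $\rho_{i,x}=K(C_i/T_i+\alpha_{i,x}C_i/x)$. These numbers sum to at least $KS_{r_x}/8$ over $\tau(x)$. We will use only the weaker bound
$$\sum_{i\in\tau(x)}\rho_{i,x}\ge7686\,S_{r_x}.\tag{6}$$

*Step 2: discarding heavy tasks.* Put $\sigma_x=s_{r_x+1}$. Call $i\in\tau(x)$ *heavy at $x$* if $KC_i>2\sigma_xD_i$, and *light at $x$* otherwise. A job of requirement $KC_i$ of a heavy task can meet its deadline only by receiving more than half of its work on the $r_x$ fastest processors.

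Releasing the heavy tasks together shows that their values $KC_i$ sum to at most $4xS_{r_x}$. Releasing them periodically for a long time shows that their values $KC_i/T_i$ sum to at most $2S_{r_x}$. So the heavy tasks contribute at most $6S_{r_x}$ to (6). In particular $r_x<m$, since otherwise every task of $\tau(x)$ would be heavy.

Let $\ell_i$ be the dyadic number with $2\ell_i\le D_i<4\ell_i$. Split the light tasks by the parity of $\log_2\ell_i$. One of the two parts, say $Q_x$, satisfies
$$\sum_{i\in Q_x}\rho_{i,x}\ge3840\,S_{r_x}.\tag{7}$$

*Step 3: the blockers.* Put $B_x=[-8x,-4x)$. Each task independently takes one of three roles, each with probability $1/3$.

- A *recurrent* task chooses $o$ uniformly in $\{0,\ell_i,\dots,P_i-\ell_i\}$, where $P_i$ is the dyadic number in $[2T_i,4T_i)$. It is offered the intervals $[o+aP_i,\,o+aP_i+\ell_i)$ for $a\in\mathbb Z$.
- A *single* task chooses scale $x$ with probability $\alpha_{i,x}$, and no scale with the remaining probability. It is offered one of the $4x/\ell_i$ intervals of length $\ell_i$ that tile $B_x$, chosen uniformly.
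- A *waiting* task is offered nothing.

An interval offered to task $i$ becomes a reservation, with budget $KC_i/8$, if it lies in some $B_x$ with $i\in Q_x$. Its density is then at most $\sigma_x$, because $i$ is light at $x$. By the parity condition, the reserved intervals in $B_x$ are either all windows of $B_x$ or all windows of its two halves.

We release blockers by applying Lemma 4 to each $B_x$, or to its halves. This is legal, since the releases of a recurrent task are at least $P_i-\ell_i\ge T_i$ apart. All blockers have deadlines before $-2z$. Let $N(t)$ be the number of active blockers. By Lemma 1, the bounds (2) remain true when the blockers of all scales are scheduled together.

Fix $t\in B_x$. The total density $Y(t)$ is a sum of independent variables in $[0,\sigma_x]$, one for each $i\in Q_x$. The mean of the variable of task $i$ is at least
$$\frac13\left(\frac{\ell_i}{4T_i}+\alpha_{i,x}\frac{\ell_i}{4x}\right)\frac{KC_i}{8\ell_i}=\frac{\rho_{i,x}}{96}.$$
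By (7), $Y(t)$ has mean $\mu\ge40S_{r_x}$. For such a sum, the Chernoff bound [7] states that $\Pr[Y(t)<\mu/2]\le e^{-\mu/(8\sigma_x)}$. With $a=S_{r_x}/\sigma_x$, the point $t$ therefore lies in the set $E$ of Lemma 4 with probability at most $e^{-5a}$.

If $r_x=0$, then $E$ is empty. Otherwise $a\ge r_x$ and $a\ge s_1/\sigma_x$, so that
$$2^{r_x}s_1e^{-5a}\le\sigma_x\,a\,2^ae^{-5a}\le\sigma_x .$$
In both cases, (2) gives
$$\mathbb E\int_{B_x}s_{N(t)+1}\,dt\le3\sigma_x|B_x|=12x\sigma_x .\tag{8}$$

*Step 4: the waiters.* Each waiting task $j\in A$ releases one waiter of requirement $KC_j$. The waiters have distinct deadlines in $(-z,0)$, with earlier deadlines for shorter jobs. They have lower priority than all blockers.

Since $D_j>4z$, the waiter of task $j$ is released between $-2D_j$ and $-4z$. The work it receives before $-4z$ is thus at most
$$X_j=\sum_{z\le x\le D_j/2}\int_{B_x}s_{N(t)+1}\,dt .$$
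The variable $X_j$ is defined whatever the role of $j$. By (8), $\mathbb EX_j\le12e_j(r)\le192C_j$. Markov's inequality gives $\Pr[X_j>KC_j/2]\le1/12$.

Let $A'$ be the set of waiting tasks $j\in A$ with $X_j\le KC_j/2$. Each $j\in A$ lies in $A'$ with probability at least $1/3-1/12=1/4$. Since $\varphi(k')\ge(k'/k)\varphi(k)$ for $k'\le k$, we get $\mathbb E\,M(A')\ge M(A)/4$. Fix an outcome with $M(A')\ge M(A)/4$.

At time $-4z$, the waiter of each $j\in A'$ still needs at least $KC_j/2$ units of work, and smaller values of $C_j$ have higher priority. By Lemmas 1 and 2, these waiters need at least $K\,M(A')/2\ge K\,M(A)/8$ further time units. They all complete by time $0$, so $K\,M(A)\le32z$. ∎

## 6 A polynomial-time test

There are exponentially many profiles. The gap between the constants of Theorems 2 and 3 allows us to search them by dynamic programming with rounding, as for the knapsack problem [13].

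### 6.1 Proof of Theorem 1

The condition of Theorem 2 holds trivially for $z\ge8M(\tau)$. This leaves polynomially many dyadic values $z\ge z_0$. Fix one of them, and let $x_1<\dots<x_L$ be its scales. The number $L$ is also polynomial in the input size.

*Rounding.* For a profile $r$, put $\tilde e^{\,0}=0$. Let $\tilde e^{\,t}$ be the number $\tilde e^{\,t-1}+x_ts_{r_{x_t}+1}$, rounded down to $\lceil\log_2(L+1)\rceil+2$ significant binary digits. This sequence is nondecreasing. Each rounding loses at most a fraction $1/(2L)$, so $\tilde e^{\,t}$ lies between half of the exact partial sum and that sum.

Let $t(j)$ be the number of scales that are at most $D_j/2$. The *class* of task $j$ is the least dyadic number $\hat C_j\ge C_j$. Define
$$\tilde A=\{j:\tilde e^{\,t(j)}\le4\hat C_j\}.$$
Then $A_4(r)\subseteq\tilde A\subseteq A_{16}(r)$.

Let $\nu_y$ be the number of tasks of class $y$ in $\tilde A$. We have
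$$M(\tilde A)\le\sum_yy\,\varphi(\nu_y)\le4M(\tilde A).\tag{9}$$
The first inequality follows from monotonicity and subadditivity. The second holds because $n_{\tilde A}(u)\ge\nu_y$ on the disjoint intervals $y/4<u\le y/2$.

Define the *score* of $r$ as
$$\min\Bigl\{n,\ \sum_y\bigl\lfloor16n\,y\,\varphi(\nu_y)/z\bigr\rfloor\Bigr\}.$$

> **Schedulability Test.** Accept if and only if there is no dyadic $z$ with $z_0\le z<8M(\tau)$ at which some profile has score $n$.

*Correctness.* Suppose that $M(A_4(r))>z/8$. By (9), the sum in the score exceeds $2n$ before the floors are taken. There are at most $n$ nonempty classes, so the score is $n$. Acceptance therefore implies the hypothesis of Theorem 2, which proves part 1.

Conversely, if a profile has score $n$, then (9) gives $M(A_{16}(r))\ge z/64$. By Theorem 3, this cannot happen when $\tau$ is EDF-schedulable upon $K^{-1}\pi$. This proves part 2.

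*Running time.* We choose $r_{x_1},\dots,r_{x_L}$ in order. A class $y$ is *settled* at the step $t$ with $\tilde e^{\,t-1}\le4y<\tilde e^{\,t}$. Then $\nu_y$ is the number of tasks of that class with $t(j)<t$. If a class is never settled, all its tasks count, and it is added at the end. So the score gained at step $t$ depends only on $t$, $\tilde e^{\,t-1}$ and $\tilde e^{\,t}$.

A *state* consists of $t$, the value $\tilde e^{\,t}$, and the score gained so far, capped at $n$. For each state, we store the least left-hand side of (1) among the partial profiles that reach it. This loses nothing, because a smaller value permits every continuation that a larger one permits. From each state we try the $m+1$ values of the next $r_x$, and we discard those that violate (1).

A nonzero $\tilde e^{\,t}$ lies between $zs_m/2$ and $s_1D_{\max}$, and it has $O(L+1)$ possible mantissas. Hence there are polynomially many states. All stored numbers have polynomial length. ∎

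### 6.2 Consequences

**Corollary 1.** *For constrained deadlines, one can compute in polynomial time a factor $\gamma\le2K\gamma^*(\tau,\pi)$ such that $\tau$ is EDF-schedulable upon $\gamma\pi$.*

*Proof.* Put $\gamma_0=\max_iC_i/(D_is_1)$. Clearly $\gamma^*\ge\gamma_0$. EDF schedules $\tau$ on a single processor of speed $\sum_iC_i/D_i$, by the demand criterion [4]. So Lemma 1 gives $\gamma^*\le n\gamma_0$. Run the test upon $\gamma\pi$ for $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$, and return the first value accepted. Every value above $K\gamma^*$ is accepted. ∎

For implicit deadlines, no search is needed.

**Corollary 2.** *Suppose that deadlines are implicit. Let $\bar r_x$ be the largest $r\le m$ with $S_r\le24U_x$, and define $A_4(\bar r)$ at each $z$ by the formulas of Definition 2. Then the condition*
$$M(A_4(\bar r))\le z/8\quad\text{for all dyadic }z\ge z_0$$
*has both properties of Theorem 1.*

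*Proof.* Here $V_x\le2xU_x$, so (1) forces $r_x\le\bar r_x$ for every profile $r$. Hence $A_4(r)\subseteq A_4(\bar r)$, and Theorem 2 gives part 1. The proof of Theorem 3 uses (1) only to obtain (6). For $\bar r$, inequality (6) holds with all $\alpha_{i,x}=0$, since $K/24\ge7686$. This gives part 2. ∎

## 7 Comparison with utilization-based tests

The test of Corollary 2 uses the periods as well as the utilizations $C_i/T_i$. This cannot be avoided.

**Theorem 4.** *Let $k\ge2$ be an integer and $m=k^2+1$. There are an $m$-processor platform $\pi$ and two implicit-deadline task sets $\tau,\tau'$ with the same utilizations such that $\gamma^*(\tau,\pi)\le4$, while $\tau'$ is not EDF-schedulable upon $(k/2)\pi$.*

*Proof.* The platform has one processor of speed $k$ and $k^2$ processors of speed 1. Both task sets contain $k^2$ small tasks with $C=T=1$, and one large task. The large task has $(C,T)=(k,1)$ in $\tau$ and $(C,T)=(2k^2,2k)$ in $\tau'$.

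We have $M(\tau)=\frac{k-1}{k}+\frac{k^2+1}{k^2+k}\le2$. Lemmas 2 and 3 give $\gamma^*(\tau,\pi)\le4$.

Now run $\tau'$ upon $(k/2)\pi$, and release the large task at time $0$. A small job takes time $2/k^2$ on the fastest processor. During $[0,2k-1)$, release small jobs back to back, taking the small tasks in turn. This is legal, since each of them is used once every 2 time units. These jobs have priority over the large job. By its deadline, the large job therefore receives at most
$$\tfrac k2(2k-1)+\tfrac{k^2}{2}<2k^2$$
units of work, and it misses the deadline. ∎

A sufficient test that reads only utilizations must reject $\tau$ upon $(k/2)\pi$. It therefore loses a speed factor of at least $\sqrt{m-1}/8$ against the exact test. Note also that $\tau'$ is feasible upon $\pi$, with one processor per task. So no comparison with an optimal scheduler can yield Theorem 1.

## 8 Conclusion and future work

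For sporadic constrained-deadline tasks, schedulability by global EDF upon any uniform platform can be decided in polynomial time up to an absolute constant in the speed. Up to that constant, EDF fails exactly when the jobs that can be kept waiting until some time $z$ before a common deadline have a maximum makespan larger than $z$. In the setting of [14], this supplies the function $\mathrm{CPU}(\pi,\mathrm{EDF},\tau)$, and hence the verification of each mode, with a bounded loss of speed.

Two questions remain open. The first is the best constant, since our value $2^{18}$ is a product of many crude estimates. The second concerns the transitions. We have not approximated the worst-case length of a transition under EDF, where the remaining jobs have unrelated deadlines and only some priority orders can occur.
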